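# An All-or-Nothing Law for Pruning Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning deletes weights from a neural network and asks the remaining ones to compute nearly the same function. For a target network with independent random weights, a vanishing fraction of the weights is known to be removable with vanishing uniform error, but the compression ratio of the best mask has remained unknown. We determine it for Gaussian ReLU networks with fixed depth $l\ge3$, width $d$, input dimension $n$ and one output. If $d$ is polynomial in $n$, every mask with vanishing relative error keeps a fraction $1-o(1)$ of the $\Theta(d^2)$ weights. If $d$ is super-polynomial in $n$, the optimal mask keeps only $d^{1+o(1)}$ weights when $l$ is odd and $d^{1-1/l+o(1)}$ weights when $l$ is even. In the second regime, a relative error $\epsilon$ costs a factor $n^{\tilde\Theta(\epsilon^{-4/3})}$, and random and magnitude-based pruning are far from optimal.

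## 1 Introduction

Large neural networks can often lose most of their weights with little change in their predictions (Han et al., 2015; Frankle & Carbin, 2019). Much of the theory of this phenomenon concerns the strong Lottery Ticket Hypothesis (LTH), in which a large random network is pruned to imitate a much smaller one. This does not say how far a given network can be compressed.

Qian & Klabjan (2021) study the direct question. They take a target network with independent random weights, apply a mask to that same network, and measure the error uniformly over the unit ball. They show that random and magnitude-based pruning can remove $D_j^{1-\alpha}$ of the $D_j$ weights of each hidden layer, with an error that vanishes as the width grows. The removed fraction also vanishes. It is not clear whether this limitation comes from the proof, from the two pruning rules, or from the network.

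In this work, we answer the question by optimizing over all masks. The answer depends on the ratio $\log d/\log n$.

- If the ratio is bounded, the limitation comes from the network. No mask removes a fixed positive fraction of the weights with vanishing relative error, even when $d=n^{100}$. This remains true if the pruned network is corrected with a bounded number of extra bits per weight.
- If the ratio tends to infinity, the limitation comes from the rules. Roughly the square root of the number of weights suffices, with no retraining or rescaling. We find the optimal exponent, which depends on the parity of the depth, and the optimal dependence on the error.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat super-polynomial and polynomial widths, respectively, and Section 6 lists open problems. Appendix A contains the supporting lemmas and Appendix B the proofs of the main results.

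## 2 Literature Review

**Pruning a Given Network.** The closest work is Qian & Klabjan (2021), whose problem and uniform metric we adopt. El Cheairi et al. (2025) note that its pruning rates are sublinear. They obtain linear rates under conditions on the ratios of consecutive widths, with rescaled weights and an error averaged over inputs. Wang et al. (2026) compress networks with analytic activations to a width exponential in the input dimension, by choosing new weights. Koyuncu (2026) computes the distortion of magnitude-based pruning at fixed inputs in infinitely wide random networks. These results concern particular constructions and give no lower bound over all masks. Gao et al. (2019) and Jeon et al. (2022) study compression through rate-distortion theory, for average errors.

**Strong Lottery Tickets.** The strong LTH was conjectured by Ramanujan et al. (2020), proved by Malach et al. (2020), and sharpened by Pensia et al. (2020) and Orseau et al. (2020). Natale et al. (2024) study the sparsity of the resulting subnetworks. The target in these works is a separate and smaller network. Our random network is its own target, and its hidden weights have the usual size $d^{-1/2}$. This size is responsible for the square-root law.

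**Theoretical Study of Random Networks.** We build on several known ideas.

- The limiting kernel and its concentration are due to Cho & Saul (2009) and Daniely et al. (2016), and Bietti & Bach (2021) study its spectrum. Daniely et al. (2023) approximate random networks by polynomials in mean square, whereas we need uniform approximation.
- Bartlett et al. (2021) use the local near-linearity of random networks to find adversarial examples. We use it, at a constant radius, to pass from uniform to mean-square errors.
- Path norms and their covering numbers appear in Neyshabur et al. (2015) and Barron & Klusowski (2018). Our count of paths is an elementary case of Alon (1981).
- Montanari & Zhong (2022) and Bombari et al. (2022) bound the smallest eigenvalue of the tangent kernel on a sample. We need to control almost all directions in every layer, at every polynomial width. Our test functions adapt the moment-matching device of Diakonikolas et al. (2017).

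## 3 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\circ$ for the entrywise product. Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$. For a function on $\mathbb S$, the supremum norm is $\|\cdot\|_\infty$ and the $L^2(\mu)$ norm is $\|\cdot\|_\mu$. The operator $\Pi_k$ projects $L^2(\mu)$ onto the orthogonal complement of the polynomials of degree less than $k$. Thus $\Pi_1$ subtracts the mean.

Fix $l\ge3$ and let $\sigma(s)=\max\{s,0\}$. The matrices $W_1\in\mathbb R^{d\times n}$ and $W_2,\dots,W_{l-1}\in\mathbb R^{d\times d}$ and the vector $a\in\mathbb R^d$ have independent $\mathcal N(0,1)$ entries. The target network is
$$h_0(x)=x,\qquad z_j=W_jh_{j-1},\qquad h_j=\sqrt{2/d}\,\sigma(z_j),\qquad F=\langle a,h_{l-1}\rangle. \tag{1}$$
It has $D=nd+(l-2)d^2+d$ weights. A mask $M$ sets some weights, in any layers, to zero and leaves the others unchanged. It may depend on all the weights. We denote the pruned network by $F_M$ and the number of kept weights by $|M|$, and we study
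$$S(\epsilon)=\min\{|M|:\ \|F_M-F\|_\infty\le\epsilon\|F\|_\infty\}.$$

Since $\sigma$ is positively homogeneous, suprema over the sphere and the ball agree. For the same reason, $S(\epsilon)$ does not depend on the variances of the layers, so (1) covers the Gaussian versions of the Xavier and He initializations. With variance $1/d$ in all layers, as in Qian & Klabjan (2021), the supremum of the target has order $\sqrt{n/d}$. Relative and absolute errors are then equivalent for $n\asymp d$. For $n=o(d)$ only the relative error is meaningful, because the empty network already has vanishing absolute error.

Throughout, $d\to\infty$ and $n=n(d)$ satisfies $2\le n\le d$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on $l$ unless stated otherwise, and may change between occurrences.

## 4 Pruning Networks of Super-polynomial Width

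In this section, we find the size of the best subnetwork of a very wide network and compare it with the standard pruning rules.

### 4.1 Optimal Pruning

Define
$$\gamma_l=\frac{l-1}{2\lfloor l/2\rfloor}=\begin{cases}1,& l\text{ odd},\\ 1-1/l,& l\text{ even},\end{cases}
\qquad k_-=\frac{\epsilon^{-4/3}}{\log^4(1/\epsilon)},\qquad k_+=\epsilon^{-4/3}\log(1/\epsilon).$$

**Theorem 1.** *There are positive constants $\epsilon_0,c_1,C_1,C_2$, depending only on $l$, with the following property. Let $F$ be given by (1), and assume that*

*(i) $\epsilon\in(0,\epsilon_0)$ is fixed;*

*(ii) $d\ge n^{C_2k_+}$.*

*Then w.h.p.*
$$d^{\gamma_l}\,n^{c_1k_-}(\log d)^{-C_1}\ \le\ S(\epsilon)\ \le\ d^{\gamma_l}\,n^{C_1k_+}(\log d)^{C_1}.$$

When $\log d/\log n\to\infty$, assumption (ii) eventually holds for every fixed $\epsilon$, and the theorem gives $S(\epsilon)=d^{\gamma_l+o(1)}$. For example, a network of depth four needs only $d^{3/4+o(1)}$ of its roughly $2d^2$ weights.

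The proof also gives the size of strong lottery tickets at the standard initialization scale.

**Corollary 1.** *Fix $n$, $\epsilon\in(0,1)$ and a nonzero continuous function $g$ on $\mathbb S$. W.h.p., the smallest mask with $\|F_M-g\|_\infty\le\epsilon\|g\|_\infty$ keeps between $d^{\gamma_l}(\log d)^{-C}$ and $d^{\gamma_l}(\log d)^C$ weights.*

### 4.2 Random and Magnitude-based Pruning

Our masks select weights by their signs. The usual rules ignore signs and cannot reach a vanishing density at any width.

**Proposition 1.** *Assume that*

*(i) $M$ leaves $W_1$ and $a$ intact;*

*(ii) $M$ depends only on the absolute values of the entries of $W_2,\dots,W_{l-1}$ and on independent randomness;*

*(iii) w.h.p. the largest number of entries kept in a row or column of $W_2$ is $o(d)$.*

*Then $\|F_M-F\|_\infty/\|F\|_\infty\to1$ in probability.*

The assumptions hold for random pruning and for layer-wise magnitude-based pruning of the hidden matrices whenever the density tends to zero. For the latter rule, (iii) holds because the pruning threshold tends to infinity.

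### 4.3 Further Discussions and Proof Outlines

The two factors in Theorem 1 have different origins. The factor $d^{\gamma_l}$ is the price of producing an output of the right size. One input-output path contributes about $d^{-(l-1)/2}$, and a mask contains at most $n|M|^{\lfloor l/2\rfloor}$ paths. For odd depth, this count is essentially attained by keeping about $\sqrt d$ neurons in every layer. For even depth, it is better to alternate between wide and very narrow layers.

The power of $n$ is the price of describing the function. We show that $F$ is within relative uniform error about $k^{-3/4}$ of a polynomial of degree $k$, and we build this polynomial inside the network. Conversely, about $n^k$ bits are needed to describe $F$ to a slightly smaller error. A network with small path norm has a short description, so every good subnetwork must contain many paths.

## 5 Pruning Networks of Polynomial Width

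We now show that almost nothing can be removed at polynomial width. The result allows the pruned network to be corrected. A *$B$-bit correction scheme* assigns to every mask $M$ a list of at most $2^{BD}$ functions on $\mathbb S$, each depending on the target only through the weights kept by $M$. The choice from the list may depend on the whole target. Plain pruning is the case $B=0$ with the list $\{F_M\}$. Adding an update of $B$ bits to each surviving weight is another example.

**Theorem 2.** *Let $F$ be given by (1), and assume that*

*(i) $n\le d\le n^\kappa$ for a fixed $\kappa\ge1$;*

*(ii) $\rho,\delta\in(0,1)$ and $B\ge0$ are fixed.*

*There is $\epsilon=\epsilon(l,\kappa,\rho,\delta,B)>0$ such that, for every $B$-bit correction scheme and all large $d$, the following holds with probability at least $1-\delta$. For every mask with $|M|\le(1-\rho)D$, every function $f$ in its list satisfies*
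$$\|f-F\|_\infty>\epsilon\|F\|_\infty .$$
*In particular, $S(\epsilon)>(1-\rho)D$ with probability at least $1-\delta$.*

Theorems 1 and 2 combine into the all-or-nothing law.

**Theorem 3.** *Let $F$ be given by (1).*

*(a) If $\log d/\log n$ is bounded, then $S(\epsilon_d)/D\to1$ in probability for every sequence $\epsilon_d\to0$.*

*(b) If $\log d/\log n\to\infty$, then $\log S(\epsilon_d)/\log d\to\gamma_l$ in probability for some sequence $\epsilon_d\to0$.*

We next outline the proof of Theorem 2. The first difficulty is that $\|F\|_\infty$ has order $\sqrt n$, whereas $F(x)$ has order one at a typical input. The allowed error therefore exceeds almost every value of $F$, and a mean-square lower bound does not apply directly. We instead compare two random targets that share the same pruned network. Both are nearly linear on small balls, so uniform closeness forces their gradients to be close. The Poincaré inequality then recovers the missing factor $\sqrt n$.

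The second difficulty is to show that one scalar output is sensitive to almost every direction in a weight matrix, even when $d$ is much larger than $n$. We push a perturbation forward through the network and discard a few directions at each layer. At the output, we separate the neurons with test functions that have no low-degree Hermite components. The resulting bound for a single mask is strong enough for a union bound over all masks.

## 6 Discussion and Future Works

We have determined the optimal compression ratio of a random ReLU network under vanishing uniform error. A fixed fraction of the weights can be removed exactly when the width is super-polynomial in the input dimension. In that case all but at most $D^{1/2+o(1)}$ weights can be removed.

Several questions remain. For fixed $\epsilon$ there is a range of widths between Theorems 1 and 2, and we do not locate the transition inside it. The lower bound in Theorem 1 uses that the kept weights are not rescaled. Our proofs also use Gaussian weights, fixed depth and a single output. It would be interesting to treat convolutional and trained networks, where an effective dimension of the data may replace $n$.

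## Appendix A. Supporting Lemmas

For a set $T$ and a standard Gaussian vector $g$, let $w(T)=\mathbb E\sup_{v\in T}|\langle g,v\rangle|$ and $\operatorname{rad}(T)=\sup_{v\in T}\|v\|$. We use four standard facts (Vershynin, 2018).

- **(G1) Concentration.** An $L$-Lipschitz function of $g$ has variance at most $L^2$. It deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$.
- **(G2) Comparison.** We have $w(AT)\le\|A\|w(T)$ for a matrix $A$. If $T$ contains $m$ points at mutual distance at least $s$, then $w(T)\ge cs\sqrt{\log m}$.
- **(G3) Entropy bounds.** If $T$ is a $C$-Lipschitz image of a subset of a ball of radius $t$ in $\mathbb R^n$, and $\operatorname{rad}(T)\le Ct\omega$, then $w(T)\le Ct\omega\sqrt{n\log(2+1/\omega)}$. For $1/d\le\beta\le1/2$, the unit vectors of $\mathbb R^d$ with at most $\lceil\beta d\rceil$ nonzero entries have width at most $C\sqrt{d\beta\log(1/\beta)}$.
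- **(G4) Chevet's inequality.** For a standard Gaussian matrix $W$,
$$\mathbb E\sup_{v\in T,\,v'\in T'}|\langle Wv,v'\rangle|\le w(T)\operatorname{rad}(T')+w(T')\operatorname{rad}(T).$$

W.h.p. $\|W_j\|\le3\sqrt d$ for all $j<l$, and then every $h_j$ is $C$-Lipschitz. Whenever we condition on some layers, we assume that they satisfy this bound.

### A.1 Geometry of the Features

Let
$$\xi_1(s)=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{\pi},$$
and let $\xi_j$ be its $j$-fold composition, with $\xi_0(s)=s$. For standard Gaussians $g,g'$ with correlation $s$, we have $2\mathbb E\sigma(g)\sigma(g')=\xi_1(s)$ (Cho & Saul, 2009). Note that
$$\xi_1(1)=1,\qquad \xi_1'(s)=1-\frac{\arccos s}{\pi},\qquad \xi_1''(s)=\frac1{\pi\sqrt{1-s^2}}.$$
The Taylor coefficients of $\xi_1$ are the squared normalized Hermite coefficients of $\sqrt2\sigma$. By the formula for $\xi_1''$, the coefficient of even degree $m\ge2$ has order $m^{-5/2}$.

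**Lemma 1.** *(a) For $x,x'\in\mathbb S$, $j<l$ and $s\in(0,1)$,*
$$\mathbb P\big(|\langle h_j(x),h_j(x')\rangle-\xi_j(\langle x,x'\rangle)|>s\big)\le Ce^{-cds^2}.$$
*(b) W.h.p. $\mathbb E_a\|F\|_\infty\le C\sqrt n$. If $n\to\infty$, then $c\sqrt n\le\|F\|_\infty\le C\sqrt n$ w.h.p. If $n$ is constant, then $1/\|F\|_\infty$ is bounded in probability.*

*Proof.* Given layer $j-1$, the Gram matrix of $h_j(x),h_j(x')$ is an average of $d$ independent matrices with sub-exponential entries. Its mean is a Lipschitz function of the previous Gram matrix as long as the norms lie in $[1/2,2]$. Bernstein's inequality and induction give (a).

The upper bounds in (b) follow from (G3) and (G1). For the lower bound, take $\lfloor e^{c'n}\rfloor$ points of $\mathbb S$ with mutual inner products at most $1/2$. For small $c'$, part (a) and $n\le d$ show that w.h.p. their images under $h_{l-1}$ are $c$-separated. Now apply (G2) and (G1). The last claim holds because $F(x)$ converges in law to $\mathcal N(0,1)$ for fixed $x$. ∎

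The next lemma shows that features of different inputs are almost orthogonal once a common direction is removed.

**Lemma 2.** *Let $n\to\infty$, $0\le j\le l-2$, $h=h_j$ and $q=\xi_j(0)<1$. W.h.p. we can write*
$$h(x)=\alpha(x)e+\beta(x)\hat h(x),$$
*where $\hat h(x)$ is a unit vector orthogonal to $e$, and $\|e\|=1$ for $j\ge1$. Outside a set of pairs $(x,x')$ of measure $Ce^{-c\sqrt n}$,*
$$|\alpha(x)-\sqrt q|+|\beta(x)-\sqrt{1-q}|+|\langle\hat h(x),\hat h(x')\rangle|\le Cn^{-1/4},$$
*and the same bound holds with $x,x'$ exchanged. For $j=0$ we take $e=0$, $\alpha=0$ and $\beta=1$.*

*Proof.* We have $|\langle x,x'\rangle|\le n^{-1/4}$ outside a set of measure $2e^{-\sqrt n/2}$. This proves the case $j=0$.

Let $j\ge1$, so that $q\ge1/\pi$. By Lemma 1(a), Fubini's theorem and Markov's inequality, w.h.p.
$$\|h(x)\|^2=1+O(n^{-1/4}),\qquad \langle h(x),h(x')\rangle=q+O(n^{-1/4})$$
outside a set of pairs of measure $Ce^{-c\sqrt n}$. Put $\bar h=\int h\,d\mu$. Since $h$ is bounded, integration gives $\|\bar h\|^2=q+O(n^{-1/4})$. Integration in $x'$ alone and Markov's inequality give $\langle h(x),\bar h\rangle=q+O(n^{-1/4})$ outside a set of measure $Ce^{-c\sqrt n}$. Take $e=\bar h/\|\bar h\|$. ∎

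We call the pairs in Lemma 2, and their points, *typical*. Condition on such an $h$, let $u$ be a standard Gaussian vector, and set $g_0=\langle u,e\rangle$ and $g_x=\langle u,\hat h(x)\rangle$. We record two consequences.

First, suppose that the functions $\psi_x(g_0,g_x)$ have uniformly bounded second moments, and are orthogonal in the second variable to all polynomials of degree less than $K$. Their Hermite expansions give
$$|\mathbb E\,\psi_x\psi_{x'}|=O\big(|\langle\hat h(x),\hat h(x')\rangle|^K\big),\qquad \iint|\mathbb E\,\psi_x\psi_{x'}|^2\,d\mu\,d\mu=O_K(n^{-K/2}). \tag{2}$$

Second, let $\Phi$ be the Gaussian distribution function. For $s\in\{0,1\}$ put
$$\Psi^s(x)=\mathbf 1\{\langle u,h(x)\rangle>s\}-\Phi\Big(\frac{\sqrt q\,g_0-s}{\sqrt{1-q}}\Big).$$
At the limiting values of the parameters in Lemma 2, $\Psi^s(x)$ and $\Psi^s(x')$ are independent and centered given $g_0$. By bounded convergence, uniformly over typical pairs,
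$$\mathbb E\,\big|\mathbb E[\Psi^s(x)\Psi^s(x')\mid g_0]\big|=o(1). \tag{3}$$

### A.2 From Uniform to Mean-square Error

For a bias-free ReLU network $G$, define
$$R_t(G,x)=\sup_{\|v\|\le t}|G(x+v)-G(x)-\langle\nabla G(x),v\rangle|,\qquad R_t(G)=\|R_t(G,\cdot)\|_\mu .$$
The gradient exists $\mu$-almost everywhere.

**Lemma 3.** *Let $n\to\infty$ and fix a sufficiently small $t>0$. W.h.p. $R_t(F)\le Ct^{8/7}\sqrt n$. If also $n/d\to0$, then w.h.p. $R_t(F)\le C(t\log(1/t))^{3/2}\sqrt n$.*

*Proof.* Fix $x\in\mathbb S$. Write $z_j=z_j(x)$, $b_j=\mathbf 1\{z_j>0\}$, $y_j(v)=z_j(x+v)-z_j$, and
$$r_j=\sqrt{2/d}\,\big(\sigma(z_j+y_j)-\sigma(z_j)-b_j\circ y_j\big).$$
Then
$$|r_{j,i}|\le\sqrt{2/d}\,|y_{j,i}|\,\mathbf 1\{|y_{j,i}|\ge|z_{j,i}|\}. \tag{4}$$
When no preactivation at $x$ vanishes, expansion layer by layer gives
$$F(x+v)-F(x)-\langle\nabla F(x),v\rangle=\sum_{j<l}\langle a,A_jr_j(v)\rangle . \tag{5}$$
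Here $A_j$ is the product of the matrices $\sqrt{2/d}\operatorname{diag}(b_{j'})W_{j'}$ over $j<j'<l$. It does not depend on $a$ or $v$, and $\|A_j\|\le C$. Each $r_j$ is $C$-Lipschitz in $v$.

Fix $\beta\in(0,1/2)$, and put $\lambda=\beta\log(1/\beta)$ and $\omega=\sqrt{n/d}+\sqrt\lambda$. Condition on the layers before $j$. W.h.p. $\|h_{j-1}(x)\|\ge1/2$, and at most $\beta d/2$ entries of $z_j$ have absolute value below $\beta/8$. Together with (G1), (G3) and (G4), this shows that w.h.p. every index set $I$ of size $\lceil\beta d\rceil$ satisfies
$$\|(z_j)_I\|\ge c\beta^{3/2}\sqrt d,\qquad \sup_{\|v\|\le t}\|(y_j(v))_I\|\le Ct\omega\sqrt d .$$
Suppose that $c\beta^{3/2}>Ct\omega$. By (4), every $r_j(v)$ then has fewer than $\lceil\beta d\rceil$ nonzero entries and has norm at most $Ct\omega$. The two bounds in (G3), with (G2) and (5), give
$$\mathbb E_aR_t(F,x)\le Ct\min\Big\{\sqrt{\lambda d},\ \omega\sqrt{n\log(2+1/\omega)}\Big\}. \tag{6}$$

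The choice $\beta=C't^{2/3}$ is admissible for a large constant $C'$. If $n/d\ge\sqrt\lambda$, use the first term in (6). Otherwise $\omega\le2\lambda^{1/4}$, and we use the second. In both cases the bound is at most $Ct\lambda^{1/4}\sqrt{n\log(1/\lambda)}\le Ct^{8/7}\sqrt n$.

If $n/d\to0$, then $\beta=t\log(1/t)$ is admissible and $\omega\le2\sqrt t\log(1/t)$. The second term in (6) gives $C(t\log(1/t))^{3/2}\sqrt n$.

These estimates fail with probability $o(1)$, uniformly in $x$. So w.h.p. they fail on a set of inputs of measure $o(1)$, where (G3) still gives $\mathbb E_aR_t(F,x)\le Ct\sqrt n$. Both $R_t(F,x)$ and $R_t(F)$ are $Ct$-Lipschitz in $a$. By (G1), $\mathbb E_aR_t(F,x)^2\le(\mathbb E_aR_t(F,x))^2+Ct^2$. Integrate over $x$ and apply (G1) to $R_t(F)$. ∎

**Lemma 4.** *For bias-free ReLU networks $G,G'$, $t\in(0,1]$ and $k\ge1$,*
$$\|\Pi_k(G-G')\|_\mu\le\frac{3\|G-G'\|_\infty+R_t(G)+R_t(G')}{t\sqrt{k(n-1)}} .$$

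*Proof.* Let $H=G-G'$ and take $v$ of length $t$ along $\nabla H(x)$. By homogeneity, $|H(x+v)-H(x)|\le3\|H\|_\infty$. Hence
$$t\|\nabla H(x)\|\le3\|H\|_\infty+R_t(G,x)+R_t(G',x).$$
On the range of $\Pi_k$, the eigenvalues of the spherical Laplacian are at least $k(k+n-2)\ge k(n-1)$. Thus $k(n-1)\|\Pi_kH\|_\mu^2\le\|\nabla H\|_\mu^2$. ∎

### A.3 Building a Small Subnetwork

We first approximate the target by a polynomial, written as a mixture of single neurons.

**Lemma 5.** *Fix $k\ge2$, assume $d\ge n^{20k}$, and let $G=F-\Pi_{k+1}F$. W.h.p. over the hidden layers, $\|F-G\|_\infty$ is $C$-Lipschitz in $a$ and*
$$\mathbb E_a\|F-G\|_\infty\le Ck^{-3/4}\sqrt{n\log k}.$$
*Moreover, on $\mathbb S$ we have $G(x)=\int\sigma(\langle y,x\rangle+\beta)\,d\nu(y,\beta)$, where $\nu$ is a signed measure on $\{\|y\|\le1,\ |\beta|\le1\}$ of total variation at most $4k^4n^{k+1}\|F\|_\infty$.*

*Proof.* Write $h=h_{l-1}$ and $\xi(s)=\xi_{l-1}(s)=\sum_mc_ms^m$. The coefficients are nonnegative and $\sum_mc_m=\sum_mmc_m=1$. Since $\xi_1(s)\ge s$, the chain rule gives
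$$\sum_mmc_m(1-s^{m-1})=1-\xi'(s)\le C\sqrt{1-s}.$$
Taking $s=1-1/k$ yields $\sum_{m>k}c_m\le Ck^{-3/2}$.

Let $P_i$ be the Gegenbauer polynomials of $\mathbb S$, normalized by $P_i(1)=1$ (Atkinson & Han, 2012). Each $s^m$ is a convex combination of $P_0,\dots,P_m$. Hence $\xi=\sum_i\lambda_iP_i$ with $\lambda_i\ge0$ and $\sum_{i>k}\lambda_i\le Ck^{-3/2}$.

Let $p(\langle x,y\rangle)$ be the reproducing kernel of the polynomials of degree at most $k$, whose dimension is $N\le n^{k+1}$. On $[-1,1]$ we have $|p|\le N$. Markov's inequality for polynomials gives $|p'|\le k^2N$ and $|p''|\le k^4N$. Put $\tilde h(x)=\int p(\langle x,y\rangle)h(y)\,d\mu(y)$, so that $G=\langle a,\tilde h\rangle$.

By Lemma 1(a) and a net of mesh $1/d$, w.h.p.
$$|\langle h(x),h(x')\rangle-\xi(\langle x,x'\rangle)|\le Cd^{-1/4}\quad\text{for all }x,x'\in\mathbb S .$$
We have $k^4N^2d^{-1/4}\to0$. Expanding the squares and using the reproducing property, we get
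$$\|h(x)-\tilde h(x)\|^2=\sum_{i>k}\lambda_i+o(1)\le Ck^{-3/2},$$
$$\|\tilde h(x)-\tilde h(x')\|^2\le2\sum_{i\le k}\lambda_i\big(1-P_i(\langle x,x'\rangle)\big)+o(1)\|x-x'\|^2\le2\|x-x'\|^2 .$$
The last step uses $1-\xi(s)\le1-s$. Thus $h-\tilde h$ is $C$-Lipschitz and bounded by $Ck^{-3/4}$, and (G3) proves the first part.

For the second part, insert
$$p(s)=p(-1)\sigma(1)+p'(-1)\sigma(s+1)+\int_{-1}^1p''(\beta)\sigma(s-\beta)\,d\beta$$
into $G(x)=\int F(y)p(\langle x,y\rangle)\,d\mu(y)$. ∎

The next lemma holds for all targets at once, so it applies to targets that depend on the weights.

**Lemma 6.** *Let $Q$ be an integer with $\max\{n,\log d\}\le Q\le d^{1/(12l)}$. W.h.p., for every function*
$$G(x)=\frac PQ\sum_{s=1}^Q\varepsilon_s\,\sigma(\langle y_s,x\rangle+\beta_s),\qquad 0<P\le Q,\quad \varepsilon_s=\pm1,\quad \|y_s\|\le1,\quad|\beta_s|\le1,$$
*there is a mask with $|M|\le Cd^{\gamma_l}Q^{12}$ and $\|F_M-G\|_\infty\le C/Q$.*

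*Proof.* We drop the factors $\sqrt{2/d}$ from (1), so the desired output is $(d/2)^{(l-1)/2}G$. In hidden layer $j$ we use disjoint groups of $m_j$ neurons, where
$$m_j=Q^5\cdot\begin{cases}\lceil\sqrt d\,\rceil,& l\text{ odd},\\ \lceil d^{1-1/l}\rceil,& l\text{ even},\ j\text{ odd},\\ 1,& l\text{ even},\ j\text{ even}.\end{cases}$$
In both parities,
$$\prod_{j<l}m_j\asymp d^{(l-1)/2}Q^{5(l-1)},\qquad m_jm_{j+1}\le Cd^{\gamma_l}Q^{10},\qquad m_{l-1}\ge Q^5\sqrt d .$$
We use at most $3Q$ groups per layer and delete all other neurons. The groups fit in the layers, and the bound on $|M|$ follows.

*The first layer.* A fixed group $A_0$ keeps all its incoming weights. For each input coordinate $t$ and each sign, a group $A_{t,\pm}$ consists of neurons $i$ with $\pm(W_1)_{it}\in[1,1+Q^{-3}]$, which keep only this weight. They output $\sigma(\pm x_t)+O(Q^{-3})$. We reserve $\lfloor d/(2n+1)\rfloor$ candidates for each group. The expected number of suitable candidates is at least $cd/Q^4\gg m_1$, so all groups exist w.h.p.

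*Connecting a group to a neuron.* Take a group in layer $j$, a neuron in layer $j+1$, and a coefficient $\theta\in[-1,1]$. Go through the edges between them in order of index. Keep those whose weight has the sign of $\theta$ and absolute value at most one, until their sum is within one of $\theta m_j/10$. Since $\mathbb E[g\mathbf 1\{0<g\le1\}]>0.15$, Hoeffding's inequality shows that w.h.p. this succeeds for all groups, neurons and coefficients.

Suppose that every neuron of the group outputs $\Gamma(\phi+O(\zeta))$, with $\Gamma>0$, $\|\phi\|_\infty\le2$ and $\zeta\le1$. The kept weights have a common sign, so the group contributes
$$\frac{\Gamma m_j}{10}\Big(\theta\phi+O\big(|\theta|\zeta+1/m_j\big)\Big). \tag{7}$$

The group $A_0$ needs a separate estimate. Let $u_i$ be the rows of $W_1$. For fixed $\lambda_i\in[-1,1]$, symmetrization, contraction and (G1) give
$$\sup_{x\in\mathbb S}\Big|\sum_{i\in A_0}\lambda_i\Big(\sigma(\langle u_i,x\rangle)-\frac1{\sqrt{2\pi}}\Big)\Big|\le C\sqrt{m_1(n+\log d)}$$
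with probability at least $1-d^{-3}$. There are at most $2d^2$ nonempty selections of edges from $A_0$, and their list depends only on $W_2$. So w.h.p. $A_0$ always contributes $\frac{m_1}{10}\big(\theta/\sqrt{2\pi}+O(Q^{-2})\big)$.

*The remaining layers.* Layer 2 has one group for each $s$. Its neurons use the coefficients $\pm(y_s)_t/3$ on $A_{t,\pm}$ and $\sqrt{2\pi}\beta_s/3$ on $A_0$. They output
$$\frac{m_1}{30}\big(\sigma(\langle y_s,x\rangle+\beta_s)+O(Q^{-2})\big).$$
By (7), the coefficients $\pm\varepsilon_s/Q$ give a neuron of layer 3 a preactivation proportional to $\pm G/P+O(Q^{-2})$. If $l>3$, we use two groups in each of the layers $3,\dots,l-1$, one for each sign, and pass the function on through the identity $s=\sigma(s)-\sigma(-s)$.

At the output, the total proportionality factor is $\Gamma=\frac13\prod_{j<l}(m_j/10)$. Multiply the coefficients of the output neuron by $\theta_0=P(d/2)^{(l-1)/2}/\Gamma$, which is at most one for large $d$. By (7), the output is
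$$\Gamma\big(\theta_0G/P+O(\theta_0Q^{-2}+Q/m_{l-1})\big).$$
After restoring the normalization, the error is $O(PQ^{-2}+Q^{5l-9}/\sqrt d)=O(1/Q)$. ∎

### A.4 Description Length

The *path norm* of a network is the sum, over all input-output paths, of the product of the absolute values of the weights. Normalizing factors are included in the weights.

**Lemma 7.** *For $P\ge1$, the bias-free ReLU networks of depth $l$ with path norm at most $P$ can be covered by $\exp((nP)^C)$ balls of radius one in $\|\cdot\|_\infty$, whatever their width.*

*Proof.* Let $\mathcal F_1=\operatorname{conv}\{\pm x_t:t\le n\}$ and $\mathcal F_{j+1}=\operatorname{conv}\{\pm\sigma(g):g\in\mathcal F_j\}$. By homogeneity, the networks in question lie in $P\mathcal F_l$. All members of $\mathcal F_j$ are 1-Lipschitz and bounded by one on $\mathbb S$.

By Hoeffding's inequality on an $\eta$-net of $\mathbb S$, a convex combination of such functions is within $3\eta$ of an average of $r=\lceil Cn\eta^{-3}\rceil$ of its terms. The covering numbers $N_j$ of $\mathcal F_j$ at radius $3j\eta$ therefore satisfy $N_1\le(2n)^r$ and $N_{j+1}\le(2N_j)^r$. Take $\eta=1/(3lP)$. ∎

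**Lemma 8.** *Fix $k\ge1$, and let $n\to\infty$ with $N=n^k=o(d)$. Let $F'$ be obtained from $F$ by replacing $a$ with an independent copy $a'$. W.h.p. over the hidden layers,*
$$\mathbb P_{a,a'}\big(\|\Pi_k(F-F')\|_\mu\le ck^{-3/4}\big)\le e^{-N/16}.$$

*Proof.* Condition on $h=h_{l-2}$ as in Lemma 2, and let $u_i$ be the rows of $W_{l-1}$. Given these rows, the covariance operator of $F$ on $L^2(\mu)$ is
$$\Sigma=\frac2d\sum_i\sigma(\langle u_i,h\rangle)\otimes\sigma(\langle u_i,h\rangle).$$
Let $\psi_x$ be the part of $\sqrt2\sigma(\alpha(x)g_0+\beta(x)g_x)$ of Hermite degree at least $K=3k$ in $g_x$. Let $\Sigma'$ have the kernel $\mathbb E\psi_x\psi_{x'}$. Parts of different degrees are uncorrelated at any two inputs, so $\mathbb E\Sigma\succeq\Sigma'$. By (2), $\sqrt N\|\Sigma'\|_F\to0$.

The normalized Hermite polynomials satisfy
$$H_m(g_0\cos\vartheta+g_x\sin\vartheta)=\sum_i\binom mi^{1/2}\cos^{m-i}\vartheta\,\sin^i\vartheta\ H_{m-i}(g_0)H_i(g_x).$$
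At a typical input we have $\sin^2\vartheta\ge c$. For $m\ge CK$, at least half of the squared norm therefore comes from $i\ge K$. The order $m^{-5/2}$ of the even coefficients gives $\operatorname{tr}\Sigma'\ge ck^{-3/2}$.

Independence of the rows gives $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2+\operatorname{Var}(\operatorname{tr}\Sigma)\le C/d$. An orthogonal projection $P$ of rank at most $2N$ satisfies $|\operatorname{tr}(PA)|\le\sqrt{2N}\|A\|_F$. Hence w.h.p., for all such $P$,
$$\operatorname{tr}((I-P)\Sigma)\ge\operatorname{tr}((I-P)\Sigma')-o(1)\ge ck^{-3/2}.$$
The polynomials of degree less than $k$ have dimension at most $N$. So the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Pi_k\Sigma\Pi_k$ satisfy $\sum_{i>N}\lambda_i\ge ck^{-3/2}$.

Put $\lambda_i'=\min\{\lambda_i,\lambda_N\}$ and $T=\sum_i\lambda_i'$. Then $T\ge ck^{-3/2}$ and $\sum_i\lambda_i'^2\le T^2/N$. The variable $\|\Pi_k(F-F')\|_\mu^2$ has the law of $2\sum_i\lambda_ig_i^2$ with independent standard Gaussians $g_i$. Lemma 1 of Laurent & Massart (2000) states that
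$$\mathbb P\Big(\sum_i\lambda_i'g_i^2\le T-2\big(s\textstyle\sum_i\lambda_i'^2\big)^{1/2}\Big)\le e^{-s}.$$
Take $s=N/16$. ∎

### A.5 Sensitivity to the Weights

In this subsection $d\le n^\kappa$. Atypical pairs then have measure smaller than every power of $1/d$, so they are negligible in integrals of polynomially bounded functions. The first lemma shows that the contributions of different neurons cannot cancel.

**Lemma 9.** *Fix $R,L\ge1$ and condition on a map $h$ as in Lemma 2. Let $\mathcal H$ be a fixed set of at most $d^L$ functions, each bounded by $d^L$. Let $u_1,\dots,u_d$ be independent standard Gaussian vectors and $b_i=\mathbf 1\{\langle u_i,h\rangle>0\}$. There is $A=A(l,\kappa,R,L)$ such that w.h.p.*
$$\sum_{i\in I}\|b_if_i\|_\mu^2\le A\,\Big\|\Pi_1\sum_{i=1}^db_if_i\Big\|_\mu+o(1).$$
*This holds simultaneously for all $I\subset\{i:|\langle u_i,e\rangle|\le R\}$ and all $f_1,\dots,f_d$ that are linear combinations of $\mathcal H$ with coefficients bounded by $d^L$ and satisfy $\sum_{i\in I}\|f_i\|_\mu^2\le1$.*

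*Proof.* There is $R'=R'(l,R)$ such that, for typical $x$ and $i\in I$, the condition $b_i(x)=1$ implies $\langle u_i,\hat h(x)\rangle>-R'$. Let $J=[-R'-1,-R']$ and fix $K$. By the Riesz representation theorem, there is a polynomial $p$ of degree less than $K$ such that
$$\mathbb E[p(g)p_0(g)\mathbf 1_J(g)]=\mathbb E\,p_0(g)\qquad\text{whenever }\deg p_0<K .$$
The function $\psi=1-p\mathbf 1_J$ is bounded and orthogonal to these polynomials. Set $\psi_i(x)=\psi(\langle u_i,\hat h(x)\rangle)$. For $i\in I$, we have $\psi_ib_i=b_i$ at all typical inputs.

If $\phi$ is independent of $u_i$, then (2) gives
$$\mathbb E_{u_i}\langle\psi_i,\phi\rangle_\mu^2=O\big(n^{-K/4}\|\phi\|_\infty^2\big).$$
Apply this to $\phi=f$, $\phi=ff'b_{i'}$ and $\phi=ff'\psi_{i'}$, for $f,f'\in\mathcal H$ and $i'\ne i$. There are polynomially many choices. If $K$ is large in terms of $\kappa$ and $L$, Chebyshev's inequality shows that w.h.p. all these inner products are at most $d^{-10L}$ in absolute value.

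For $T=\sum_{i\in I}\psi_if_i$ and $H=\sum_ib_if_i$, expansion in $\mathcal H$ now gives
$$\|T\|_\mu^2\le\sup|\psi|^2+o(1),\qquad \langle T,1\rangle_\mu\langle H,1\rangle_\mu=o(1),\qquad \langle T,H\rangle_\mu=\sum_{i\in I}\|b_if_i\|_\mu^2+o(1).$$
Apply the Cauchy–Schwarz inequality to $\langle T,\Pi_1H\rangle_\mu$. ∎

Fix a layer $j_0<l$, and let $m\in\{n,d\}$ be the number of columns of $W_{j_0}$. With $b_j=\mathbf 1\{z_j>0\}$, define for $Z\in\mathbb R^{d\times m}$ the vector fields
$$Y_{j_0}=\sqrt m\,Zh_{j_0-1},\qquad V_j=b_j\circ Y_j,\qquad Y_{j+1}=\sqrt{2/d}\,W_{j+1}V_j .$$
The derivative of $F$ with respect to $W_{j_0}$ in the direction $Z$ is
$$\mathcal JZ=\sqrt{2/(dm)}\,\langle a,V_{l-1}\rangle .$$

**Lemma 10.** *For every $\eta>0$ there is $c_*=c_*(l,\kappa,\eta)>0$ such that, with probability at least $1-\eta-o(1)$,*
$$\|\Pi_1\mathcal JZ\|_\mu\ge c_*\|Z\|_F/d$$
*for all $Z$ in a subspace of codimension at most $\eta d^2$.*

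*Proof.* Constants in this proof may depend on $l,\kappa,\eta$. We shrink a subspace $O(l)$ times, each time losing at most $\eta d^2$ dimensions and probability $\eta+o(1)$. Decreasing $\eta$ then gives the statement. We use the following consequence of Markov's inequality.

$(*)$ If a random quadratic form has expected trace norm at most $\zeta d^2$, then with probability at least $1-\eta$ its absolute value is at most $\zeta\eta^{-2}\|Z\|_F^2$ on a subspace of codimension at most $\eta d^2$.

*Step 1: the input of layer $j_0$.* We find $E\subset\mathbb R^m$ of codimension at most $2\eta d$ such that
$$c\|v\|\le\sqrt m\,\|\langle v,h_{j_0-1}\rangle\|_\mu\le C\|v\|\qquad\text{for }v\in E. \tag{8}$$
For $j_0=1$, take $E=\mathbb R^n$.

For $j_0\ge2$, the second moment matrix of $h_{j_0-1}$ has bounded trace. The upper bound follows after removing its top $\lfloor\eta d\rfloor$ eigendirections. For the lower bound, let $h=h_{j_0-2}$, let $u_i$ be the rows of $W_{j_0-1}$, and put
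$$I=\big\{i:\ |\langle u_i,e\rangle|\le R,\ \ \|\langle u_i,h\rangle\|_\mu\le R,\ \ \mu\{\langle u_i,h\rangle>1\}\ge1/R\big\}.$$
By (3) with $s=1$, the last measure is within $o(1)$ in mean square of $\Phi\big((\sqrt q\langle u_i,e\rangle-1)/\sqrt{1-q}\big)$. So for large $R$ we have $|I|\ge(1-\eta)d$ w.h.p. For a unit vector $v$ supported on $I$, apply Lemma 9 to $f_i=v_i\langle u_i,h\rangle/R$, with $\mathcal H$ the coordinates of $h$. Its left side is at least $R^{-3}$, and the lower bound in (8) follows.

Let $\mathcal Z$ consist of the matrices with rows in $E$. On $\mathcal Z$ we have $c\|Z\|_F\le\|Y_{j_0}\|_\mu\le C\|Z\|_F$. The operator norm bounds give $\|Y_j\|_\mu\le C\|Z\|_F$ and $\sup_x\|Y_j(x)\|\le C\sqrt d\|Z\|_F$ for all later $j$.

*Step 2: the hidden layers.* For $j=j_0,\dots,l-1$, we shrink $\mathcal Z$ so that
$$\sum_{i\in I}\|b_{j,i}Y_{j,i}\|_\mu^2\ge c\|Z\|_F^2\qquad\text{on }\mathcal Z. \tag{9}$$
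Here $u_i$ are the rows of $W_j$, Lemma 2 is applied to $h_{j-1}$, and $I=\{i:|\langle u_i,e\rangle|\le R\}$ for a constant $R$ chosen below. For $j=l-1$, membership in $I$ also requires $1/R\le|a_i|\le R$. Note that (9) implies $\|V_j\|_\mu\ge c\|Z\|_F$.

Condition on the layers before $j$, which determine the current $\mathcal Z$. Put $p_i=\Phi\big(\sqrt{q/(1-q)}\,\langle u_i,e\rangle\big)$, so that $p_i\ge p_R>0$ on $I$. Then
$$\sum_{i\in I}\|b_{j,i}Y_{j,i}\|_\mu^2\ge p_R\big(\|Y_j\|_\mu^2-\mathcal Q_1\big)-|\mathcal Q_2|, \tag{10}$$
where
$$\mathcal Q_1=\sum_{i\notin I}\|Y_{j,i}\|_\mu^2,\qquad \mathcal Q_2=\sum_i\int\Psi_iY_{j,i}^2\,d\mu,\qquad \Psi_i=\mathbf 1\{i\in I\}(b_{j,i}-p_i).$$
We bound the three terms in turn.

For $j=j_0$, Step 1 gives $\|Y_j\|_\mu\ge c\|Z\|_F$. For $j>j_0$, let $P$ project onto the right singular vectors of the $\lfloor\zeta d\rfloor$ smallest singular values of $W_j$. By the Marchenko–Pastur law, w.h.p.
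$$\|Y_j\|_\mu^2\ge c_\zeta\big(\|V_{j-1}\|_\mu^2-\|PV_{j-1}\|_\mu^2\big).$$
Rotation invariance gives $\mathbb EP\preceq\zeta I_d$, so the form $\|PV_{j-1}\|_\mu^2$ has expected trace at most $C\zeta d^2$. For small $\zeta$, $(*)$ gives $\|Y_j\|_\mu\ge c\|Z\|_F$ on a smaller subspace.

The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}\mathcal Q_1\le Cd^2\,\mathbb P(1\notin I)^{1/2}$. For large $R$, $(*)$ therefore gives $\mathcal Q_1\le\frac12\|Y_j\|_\mu^2$ on a smaller subspace. All expectations here and below are computed on the space $\mathcal Z$ from the start of this layer, and the resulting subspaces are then intersected.

It remains to show that the matrix of $\mathcal Q_2$ satisfies
$$\mathbb E\|\mathcal Q_2\|_F^2=o(d^2). \tag{11}$$
Since $\dim\mathcal Z\le d^2$, its expected trace norm is then $o(d^2)$, and (9) follows from $(*)$ and (10). By (3), $\mathbb E\Psi_i(x)\Psi_i(x')=o(1)$ on typical pairs.

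If $j=j_0$, take an orthonormal basis $(v_\alpha)$ of $E$. Put $\phi_\alpha=\sqrt m\langle v_\alpha,h_{j_0-1}\rangle$ and $K(x,x')=\sum_\alpha\phi_\alpha(x)\phi_\alpha(x')$. By (8), $\iint K^2\le Cd$. The matrix of $\mathcal Q_2$ has the $d$ diagonal blocks $(\int\Psi_i\phi_\alpha\phi_{\alpha'})_{\alpha,\alpha'}$. Each has expected squared Frobenius norm
$$\iint\mathbb E[\Psi_i(x)\Psi_i(x')]\,K(x,x')^2=o(d).$$

If $j>j_0$, let $V^\alpha$ be the fields $V_{j-1}$ belonging to an orthonormal basis of $\mathcal Z$, and put $K(x,x')=\sum_\alpha V^\alpha(x)V^\alpha(x')^T$. Then
$$\iint\|K\|_F^2=\sum_{\alpha,\alpha'}\langle V^\alpha,V^{\alpha'}\rangle_\mu^2\le Cd^2 .$$
The matrix of $\mathcal Q_2$ is $\frac2d\sum_iX_i$, where the matrices
$$X_i=\Big(\int\Psi_i\langle u_i,V^\alpha\rangle\langle u_i,V^{\alpha'}\rangle\,d\mu\Big)_{\alpha,\alpha'}$$
are independent and identically distributed. They are centered, because $\Psi_i(x)$ is odd in $u_i$ when $h_{j-1}(x)\ne0$, and $V^\alpha(x)=0$ otherwise. Hence
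$$\mathbb E\|\mathcal Q_2\|_F^2=\frac4d\iint\mathbb E\big[\Psi_1(x)\Psi_1(x')\,(u_1^TK(x,x')u_1)^2\big].$$
The variable $u_1^TKu_1$ has mean $\operatorname{tr}K$, with $|\operatorname{tr}K|\le\sqrt d\|K\|_F$, and variance at most $2\|K\|_F^2$. The integrand is therefore at most
$$\big(d\,|\mathbb E\Psi_1(x)\Psi_1(x')|+C\sqrt d\big)\|K\|_F^2 .$$
This proves (11) in both cases.

*Step 3: the output.* Apply Lemma 9 to the rows of $W_{l-1}$ and the set $I$ from (9) with $j=l-1$. If $j_0=l-1$, let $\mathcal H$ consist of the coordinates of $h_{l-2}$. Otherwise let it consist of the coordinates of $V_{l-2}$, as $Z$ runs through the standard basis. In both cases $\mathcal H$ depends only on the layers before $l-1$.

For $Z\in\mathcal Z$ with $\|Z\|_F=1$, take $f_i=a_iY_{l-1,i}/(CR)$. The coefficients are polynomially bounded w.h.p., and $\sum_{i\in I}\|f_i\|_\mu^2\le1$. By (9), $\sum_{i\in I}\|b_{l-1,i}f_i\|_\mu^2\ge c$. Lemma 9 gives $\|\Pi_1\langle a,V_{l-1}\rangle\|_\mu\ge c$. The claim follows because $m\le d$. ∎

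## Appendix B. Proofs

By passing to subsequences, we may assume that $n$ is either constant or tends to infinity.

### B.1 Proof of Theorem 1 and Corollary 1

*Upper bound.* Suppose first that $n\to\infty$, and take $k=\lceil k_+\rceil$. Then $k^{-3/4}\sqrt{\log k}\le C\epsilon\log^{-1/4}(1/\epsilon)$. For small $\epsilon_0$, Lemmas 1 and 5 and (G1) show that w.h.p. the polynomial $G$ of Lemma 5 satisfies
$$\|F-G\|_\infty\le\tfrac12\epsilon\|F\|_\infty . \tag{12}$$

W.h.p. its representing measure has total variation at most $P=n^{k+2}\log d$. We make the total variation equal to $P$ by adding mass at $(y,\beta)=(0,0)$, and we sample $Q=\lceil P^3\rceil$ terms. By symmetrization and contraction, some sample gives a function of the form in Lemma 6 within uniform distance $CP/\sqrt Q=o(1)$ of $G$.

For large $C_2$, assumption (ii) implies $Q\le d^{1/(12l)}$. Lemma 6 gives a mask with $\|F_M-G\|_\infty=o(1)$ and
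$$|M|\le Cd^{\gamma_l}Q^{12}\le d^{\gamma_l}n^{Ck}(\log d)^C .$$
Together with (12), this proves the upper bound.

If $n$ is constant, fix $\delta>0$. By Lemmas 1 and 5, there is a constant $k$ for which (12) holds with probability at least $1-\delta$. The same construction applies, and $n^{Ck}\le\log d$ for large $d$. Since $\delta$ is arbitrary, the bound holds w.h.p.

*Lower bound.* An input-output path is determined by its input coordinate and its edges in the layers $l-1,l-3,\dots$. There are $\lfloor l/2\rfloor$ such layers. W.h.p. all weights are at most $C\sqrt{\log d}$ in absolute value. So for every mask, the path norm $P_M$ of $F_M$ satisfies
$$\|F_M\|_\infty\le P_M\le C\,n\,|M|^{\lfloor l/2\rfloor}\,d^{-(l-1)/2}(\log d)^{l/2}. \tag{13}$$
If $n$ is constant, then w.h.p. every mask with relative error at most $\epsilon$ has $\|F_M\|_\infty\ge(1-\epsilon)\|F\|_\infty\ge1/\log d$. Inequality (13) finishes this case.

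Let $n\to\infty$. Put $t=\epsilon^{2/3}/\log(1/\epsilon)$ and $k=\lfloor c'k_-\rfloor$ for a small constant $c'$. Let $\mathcal G$ be the event that the hidden layers satisfy Lemma 8, that $\|F\|_\infty\le C\sqrt n$, and that the second bound of Lemma 3 holds. Then $\mathbb P(\mathcal G)\to1$. For a fixed function $g$, set
$$\mathcal E_g=\mathcal G\cap\{\|F-g\|_\infty\le\epsilon\|F\|_\infty+1\}.$$
Let $\mathcal E_g'$ be the same event for the network $F'$ of Lemma 8. On $\mathcal E_g\cap\mathcal E_g'$ we have $\|F-F'\|_\infty\le C\epsilon\sqrt n$, and Lemma 4 gives
$$\|\Pi_k(F-F')\|_\mu\le Ck^{-1/2}\epsilon^{1/3}\log(1/\epsilon)\le C(c')^{1/4}k^{-3/4}.$$
The two events are independent and equally likely given the hidden layers. For small $c'$, Jensen's inequality and Lemma 8 therefore give
$$\mathbb P(\mathcal E_g)^2\le\mathbb P(\mathcal E_g\cap\mathcal E_g')\le e^{-n^k/16}.$$

Take $P=n^{c''k}$. If $c''$ and $\epsilon_0$ are small, the cover in Lemma 7 has at most $\exp(n^{k/2})$ centers. A union bound shows that w.h.p. no network of path norm at most $P$ approximates $F$ with relative error $\epsilon$. Every admissible mask thus has $P_M>n^{c''k}$. Decreasing $\epsilon_0$ so that $c''k\ge2$, we obtain the lower bound from (13). ∎

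For Corollary 1, the lower bound follows directly from (13). For the upper bound, the universal approximation theorem gives a finite linear combination of functions $\sigma(\langle y,x\rangle+\beta)$ within $\epsilon\|g\|_\infty/2$ of $g$. By homogeneity we may assume $\|y\|\le1$ and $|\beta|\le1$. Sample $Q=\lceil\log d\rceil$ terms as above and apply Lemma 6. ∎

### B.2 Proof of Proposition 1

Condition on the mask and the absolute values of the hidden weights. The signs remain independent and uniform. For a masked hidden matrix $A$, Theorem 2 of Latała (2005) gives
$$\mathbb E\|A\|\le C\Big(\max_i\|A_{i,:}\|+\max_i\|A_{:,i}\|+\big(\textstyle\sum_{i,i'}A_{ii'}^4\big)^{1/4}\Big).$$
The right side is $O(\sqrt d)$ w.h.p. For layer 2 it is $o(\sqrt d)$. Indeed, by (iii) the entries of size at most $R$ contribute $o(\sqrt d)$. The larger entries contribute at most $\zeta(R)\sqrt d$ w.h.p., where $\zeta(R)\to0$ as $R\to\infty$.

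The last hidden layer of $F_M$ is therefore a function of $x$ whose Lipschitz constant tends to zero in probability. It is independent of $a$, so (G3) gives $\|F_M\|_\infty/\sqrt n\to0$ in probability. Lemma 1(b) completes the proof. ∎

### B.3 Proof of Theorem 2

For large $d$, a mask with $|M|\le(1-\rho)D$ deletes at least $\rho d^2/l$ entries of some $W_{j_0}$ with $j_0<l$. It suffices to treat one $j_0$ with failure probability $\delta/l$. Let $\eta=\min\{\rho/(2l),\delta/(4l)\}$ and take $c_*$ from Lemma 10.

*Linearization.* For $\tau\in(0,1)$, write
$$W_{j_0}=\frac{U+\tau Z}{\sqrt{1+\tau^2}},$$
where $U$ and $Z$ are independent standard Gaussian matrices. Let $F^0$ be the network with $U$ in layer $j_0$, and let $\mathcal J$ be its derivative with respect to that layer. By homogeneity, $\sqrt{1+\tau^2}\,F$ is the network with $U+\tau Z$ in layer $j_0$. As in (5),
$$\Delta:=\sqrt{1+\tau^2}\,F-F^0-\tau\mathcal JZ=\sum_{j_0\le j<l}\langle a,A_jr_j\rangle .$$
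Here $r_j$ satisfies (4), where $z_j$ is the preactivation of $F^0$ and $y_j$ is its change under the perturbation.

Fix $x$. Given the earlier layers of both networks, the pairs $(z_{j,i},y_{j,i})$ are independent and identically distributed Gaussian vectors. W.h.p. the standard deviation of $z_{j,i}$ is at least $1/2$ and that of $y_{j,i}$ is at most $C\tau$. Hölder's inequality gives
$$\mathbb E\big[y^2\mathbf 1\{|y|\ge|z|\}\big]\le\mathbb E\big[|y|^{5/2}|z|^{-1/2}\big]\le C\tau^{5/2}.$$
So $\|r_j(x)\|^2\le C\tau^{5/2}$ with probability $1-o(1)$, uniformly in $x$. The operator norm bounds, including $\|Z\|\le3\sqrt d$, give $\|r_j(x)\|\le C$ for all $x$. Thus w.h.p. $\mathbb E_a\|\Delta\|_\mu^2\le C\tau^{5/2}$, and
$$\mathbb P\big(\|\Delta\|_\mu>\tau^{9/8}\big)\le C\tau^{1/4}+o(1).$$

Put $t=\epsilon^{7/8}$. Let $\mathcal G$ be the event that $\mathcal J$ satisfies Lemma 10 and
$$\|\Delta\|_\mu\le\tau^{9/8},\qquad\|F\|_\infty\le C\sqrt n,\qquad R_t(F)\le Ct^{8/7}\sqrt n .$$
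This event does not involve the mask, and $\mathbb P(\mathcal G^c)\le\eta+C\tau^{1/4}+o(1)$.

*One mask.* Fix a mask $M$ that deletes at least $\rho d^2/l$ entries of layer $j_0$. Fix a position in its list and let $f$ be the function in that position. Set
$$\mathcal E=\mathcal G\cap\{\|f-F\|_\infty\le\epsilon\|F\|_\infty\}.$$
Let $Z'$ be obtained from $Z$ by resampling the deleted entries, and let $F'$ and $\mathcal E'$ be the corresponding target and event. The kept weights have not changed, so $f$ is the same for both targets. Conditional independence and Jensen's inequality give $\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')$.

On $\mathcal E\cap\mathcal E'$ we have $\|F-F'\|_\infty\le C\epsilon\sqrt n$. Lemma 4 gives $\|\Pi_1(F-F')\|_\mu\le C\epsilon^{1/8}$, and hence
$$\|\Pi_1\mathcal J(Z-Z')\|_\mu\le\theta:=C\epsilon^{1/8}/\tau+2\tau^{1/8}.$$

The matrix $(Z-Z')/\sqrt2$ is standard Gaussian on the space of deleted coordinates and is independent of $\mathcal J$. This space meets the subspace of Lemma 10 in dimension at least $r=\lceil\rho d^2/(2l)\rceil$. The restriction of $\Pi_1\mathcal J$ to the deleted coordinates therefore has at least $r$ singular values that are at least $c_*/d$. Using $\mathbb P(\chi_r^2\le s)\le(3s/r)^{r/2}$, we get
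$$\mathbb P(\mathcal E)^2\le\mathbb P\big(\chi_r^2\le\theta^2d^2/c_*^2\big)\le\Big(\frac{6l\theta^2}{\rho c_*^2}\Big)^{r/2}.$$

*All masks.* There are at most $2^{(B+1)ld^2}$ choices of a mask and a position in its list. Since $r\ge\rho d^2/(2l)$, the sum of $\mathbb P(\mathcal E)$ over these choices tends to zero whenever $\theta\le\theta_0$, for some $\theta_0=\theta_0(l,\rho,B,c_*)>0$.

Choose $\tau$ so that $2\tau^{1/8}\le\theta_0/2$ and $C\tau^{1/4}\le\delta/(4l)$. Then choose $\epsilon$ so that Lemma 3 applies and $C\epsilon^{1/8}/\tau\le\theta_0/2$. The failure probability for layer $j_0$ is at most $\delta/(2l)+o(1)$, as required. ∎

### B.4 Proof of Theorem 3

For (a), fix $\rho,\delta\in(0,1)$ and take $\epsilon$ from Theorem 2 with $B=0$. Eventually $\epsilon_d\le\epsilon$, so $S(\epsilon_d)\ge S(\epsilon)>(1-\rho)D$ with probability at least $1-\delta$. Since $S(\epsilon_d)\le D$, the claim follows.

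For (b), every fixed $\epsilon<\epsilon_0$ satisfies $n^{k_+}=d^{o(1)}$. Theorem 1 then gives $\log S(\epsilon)/\log d\to\gamma_l$ in probability. A diagonal argument along $\epsilon=1/i$ produces a sequence $\epsilon_d\to0$ with the same limit. ∎
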